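# LETHE: Decoupling Partial Participation from Conditioning in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication is the bottleneck of federated optimization, and only a random cohort of $c$ clients out of $n$ is available in each round. TAMUNA combines local training and compression in this setting. With symmetric links, its total communication is of order $dn/c+d\sqrt{\kappa n/c}$, where $d$ is the dimension and $\kappa$ the condition number. Momentum methods reduce this to $dn/c+d\sqrt\kappa$ for large cohorts. We propose LETHE, which needs only $\widetilde{\mathcal O}(dn/c+\sqrt\kappa+\alpha d\kappa^{1/4+\delta})$ reals per halving of the error, for any fixed $\delta>0$ and any downlink weight $\alpha\in[0,1]$. The cohort must be polynomially large in $\kappa$ and $n/c$, and the server may send different messages to different clients. The cohort is redrawn in every round, and idle clients receive nothing. Still, partial participation costs only the additive term $dn/c$, which no protocol avoids at high accuracy. In particular, LETHE is optimal up to logarithms when $n/c\ge\kappa^{1/4+\delta}$ and $d\ge\kappa^{1/4}$.

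## 1 Introduction

In federated learning, clients that keep their data private train a common model through a server. The links are slow in both directions, and most clients are unreachable at any given time. Two tools reduce the traffic. **Local training (LT)** makes each message more informative, and **communication compression (CC)** makes it shorter. Condat, Agarský, Malinovsky and Richtárik [1] made both work under **partial participation (PP)** with their algorithm TAMUNA.

The complexity of TAMUNA has two weaknesses. The ratio $n/c$ multiplies the condition number. Moreover, each active client downloads the whole model in every round. The second weakness seems inherent to PP, because a client that has just become active does not know where the model is.

We remove both weaknesses for large cohorts. In our algorithm LETHE, participation and conditioning enter **additively**, and the dimension multiplies $\kappa^{1/4+\delta}$ instead of $\sqrt\kappa$.

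### 1.1 Formalism

We consider the problem
$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
$$
where $f_i$ is known only to client $i$. Every $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa:=L/\mu$. We assume no similarity between the functions and no regularity of their Hessians. Gradients are exact, as in the communication theorem of [1].

The minimizer is $x^\star$ and the minimum is $f^\star$. For $\epsilon\le1/2$, an output is $\epsilon$-accurate if its expected suboptimality is at most $\epsilon$ times the initial one.

### 1.2 A Model of Asymmetric Communication

In each round, a cohort of $c$ clients is drawn uniformly and independently of the past. The server sends one message to each member, who may reply. The other clients are idle. We write
$$m:=n/c.$$

As in [1], we count the reals exchanged between the server and any single client. **UpCom** and **DownCom** are the expected sums, over all rounds, of the length of the longest message in each direction. For $\alpha\in[0,1]$,
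$$\mathrm{TotalCom}:=\mathrm{UpCom}+\alpha\cdot\mathrm{DownCom}.$$

The server shares randomness with each client, as it does for the masks of TAMUNA. Unlike TAMUNA, we let the downlink message depend on the recipient, as in [9, 10, 11]. Our result does not cover a channel restricted to one common broadcast.

The notation $\widetilde{\mathcal O}$ hides logarithmic factors in $n$ and $\kappa$. In our bounds, constants and powers of logarithms depend on $\delta$.

## 2 Related Work

In this section, we omit the factor $\log\epsilon^{-1}$.

### 2.1 Local Training (LT)

Scaffnew [2] showed that local steps corrected by control variates need only $\mathcal O(\sqrt\kappa)$ rounds. 5GCS [3] uses local steps to approximate proximity operators, and so do we. In both methods, a client stores a control variate that depends on its whole history.

### 2.2 Partial Participation (PP)

5GCS needs $\mathcal O(m+\sqrt{\kappa m})$ rounds, and it was extended to unbiased compressors in [4]. The TotalCom of TAMUNA is
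$$
\mathcal O\Big(\sqrt{d\kappa m}+d\frac{\sqrt{n\kappa}}{c}+dm+\sqrt\alpha\,d\sqrt{\kappa m}\Big).\tag{1}
$$
Minibatch Katyusha [5] needs $\widetilde{\mathcal O}(m+\sqrt\kappa+\sqrt{n\kappa}/c)$ uncompressed rounds.

### 2.3 Communication Compression (CC)

With independent uplink compressors of relative variance $\omega$, ADIANA needs $\widetilde{\mathcal O}(\omega+(1+\omega/\sqrt n)\sqrt\kappa)$ rounds [6]. 2Direction [7] and BiCoLoR [8] also compress the downlink, under full participation. For constant $\alpha$, their worst-case TotalCom is $\widetilde{\mathcal O}(d\sqrt\kappa)$.

Client-specific downlink messages were studied in [9]. In nonconvex optimization, they give gains that grow with $n$ under an additional structural condition on the functions [10, 11].

### 2.4 The Remaining Gap

Table 1 compares the bounds for large cohorts, where the term $d\sqrt{n\kappa}/c$ is negligible. Each of the earlier bounds is at least $\alpha d\sqrt\kappa$.

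**Table 1.** TotalCom under condition (3) below. The last column assumes $\alpha=1$ and $d\ge\kappa^{1/4}$.

| Algorithm | TotalCom, up to logarithms | Equals $\widetilde{\mathcal O}(dm)$ when |
|---|---|---|
| 5GCS | $dm+d\sqrt{\kappa m}$ | $m\ge\kappa$ |
| TAMUNA | $dm+\sqrt{d\kappa m}+\sqrt\alpha\,d\sqrt{\kappa m}$ | $m\ge\kappa$ |
| Minibatch Katyusha | $dm+d\sqrt\kappa$ | $m\ge\sqrt\kappa$ |
| ADIANA$^{(a)}$ | $dm+\sqrt\kappa+\alpha d\sqrt\kappa$ | $m\ge\sqrt\kappa$ |
| **LETHE** | $dm+\sqrt\kappa+\alpha d\kappa^{1/4+\delta}$ | $m\ge\kappa^{1/4+\delta}$ |

$(a)$ With independent participation, viewed as part of the compressor.

## 3 Challenges and Contributions

Our starting point is the proximal method of multipliers [12], combined with two known ideas.

- Compression with a prescribed error distribution acts as randomized smoothing [13]. We smooth the local Moreau envelopes, which tolerate more noise than the functions themselves.
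- Anchored proximal iterates are well predicted by extrapolation. This idea, including its use in a nested hierarchy, underlies recent high-order methods for monotone problems [14]; see also [15, 16].

Together, they suggest a method with about $\kappa^{1/4}$ multiplier updates. Between two updates, the clients follow the model through short, noisy increments. PP breaks both parts of this plan. Waiting for all clients at every step repairs it, but multiplies the cost by $m$.

### 3.1 The Friction Between LT and PP: Multipliers with Short Descriptions

A multiplier depends on all the $\kappa^{1/4}$ earlier models, and a client has missed most of them. Resending this history at every update would bring the cost back to $d\sqrt\kappa$.

We arrange the proximal steps in a tree. When a subtree is finished, we **discard its multipliers** and define new ones from its single primal output. A residual certificate controls the error of this replacement. The current multiplier of any client is then determined by $\widetilde{\mathcal O}(\kappa^\delta)$ public vectors. Clients therefore need no long-term memory.

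### 3.2 The Friction Between CC and PP: Tracking with Few Contacts

A client also misses most of the increments. However, at a fixed noise level, the cost of an increment is quadratic in its length. We use this to split each model into one exact vector and $h$ increments, on doubly exponential time scales. A client needs to be present in only $h+1$ specific rounds, with $h=\mathcal O(\log(1/\delta))$. A large cohort contains enough such clients.

## 4 Proposed Algorithm LETHE

Fix an integer $h\ge2$ and set
$$Q:=2^h-1,\qquad\delta:=\frac1{4Q},\qquad\lambda:=\kappa^{1/4}.$$
We rescale the functions so that $L=\lambda^2$ and $\mu=\lambda^{-2}$.

The algorithm runs in epochs, which are divided into stages. A stage has a center $a\in\mathbb R^d$ and a radius $R$. The server obtains $v:=\nabla f(a)$ by a *sweep*: it runs uncompressed rounds until every client has returned $\nabla f_i(a)$.

**Parameters.** We set
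$$
M:=4\lambda^{1/Q},\quad\theta:=\frac1M,\quad r^2:=\frac{R^2}{8\lambda^3},\quad e_j:=\frac{R}{M(3M)^{2j}},\quad\eta:=\frac{e_Q}{1500\lambda},
$$
$$
P:=\lceil\log_2(12\lambda^3)\rceil,\quad K:=\lceil2M\ln(R/\eta)\rceil,\quad K':=\lceil4\ln(R/\eta)\rceil,\quad s:=\lceil C_1\lambda^{15}\rceil,
$$
where $C_1$ depends only on $h$. Let $N$ be the smallest integer of the form $2^\nu-1$ with $N\ge28\lambda$. Then $N\le57\lambda$.

**The operator of a stage.** Define
$$
\phi_i(x):=f_i(a+x)-\langle\nabla f_i(a),x\rangle-\tfrac\mu2\|x\|^2,
$$
$$
G_i(y):=\lambda\big(y-\mathrm{prox}_{\phi_i/\lambda}(y)\big),\qquad H_i(y):=\mathbb E\,G_i(y+\xi),\qquad\xi\sim\mathcal N\big(0,\tfrac{r^2}dI\big).
$$
For $u=(u_i)_{i=1}^n$, write $\bar u:=\frac1n\sum_iu_i$ and $\|u\|^2:=\frac1n\sum_i\|u_i\|^2$. For $z=(x,u)$, write $\|z\|^2:=\|x\|^2+\|u\|^2$. With $g_i(x,u):=H_i(x+u_i/\lambda)$, let
$$
T(x,u):=\Big(v+\mu x+\bar g(x,u),\ \frac{u-g(x,u)}\lambda\Big).\tag{2}
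$$

A *subproblem* is a $1$-strongly monotone map $S(z)=\gamma T(z)+\beta z-w$. Its two blocks are $S_x$ and $S_u$, and its zero is $z_S$. For given $x$, the equation $S_u(x,u)=0$ has a unique solution $U_S(x)$. This equation separates across clients, so client $i$ can find its component from $x$ and its own component of $w$.

**Algorithm 1: LETHE, epoch $k$.**

1. Set $a:=x^{(k)}$, obtain $v$ by a sweep, and set $R:=\sqrt2\|v\|/\mu$. Stop if $v=0$.
2. Repeat $\lceil\log_2(2\kappa)\rceil$ times: set $a:=a+\mathrm{Solve}(2LT,0,0)$, update $v$ by a sweep, and divide $R$ by $\sqrt2$.
3. Set $x^{(k+1)}:=a$ if the epoch was not aborted and $\|v\|\le\|\nabla f(x^{(k)})\|$. Otherwise, set $x^{(k+1)}:=x^{(k)}$.

**Algorithm 2: $\mathrm{Solve}(S,b,j)$, with guess $b$ and depth $j$.**

1. If $j=Q$, return $\mathrm{Leaf}(S,b)$.
2. For $\tau=2^{-P},2^{-P+1},\dots,1$, run a phase with $S_\tau(z):=\tau S(z)+(1-\tau)(z-b)$. Set $z_{-1}=z_0$ to the last point of the previous phase, or to $b$ in the first phase. For $k=0,\dots,K-1$:
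   - define $S'(z):=z-z_k+\theta S_\tau(z)$;
   - compute $x_{k+1}:=\mathrm{Solve}(S',\,2z_k-z_{k-1},\,j+1)$;
   - set $z_{k+1}:=(x_{k+1},U_{S'}(x_{k+1}))$.
3. Return the vector $x_K$ of the last phase.

**Algorithm 3: $\mathrm{Leaf}(S,b)$.**

1. Set $(x^0,u^0):=b$.
2. For $k=0,\dots,K'-1$, do one *run*. Set $p_0=q_0:=x^k$, and for $t=1,\dots,N$:
   - set $y_t:=p_{t-1}+\frac2{t+1}(q_{t-1}-p_{t-1})$;
   - **query** the clients for $\bar g(y_t,u^k)$, and use the answer to form an estimate $\hat S_t$ of $S_x(y_t,u^k)$;
   - set $q_t:=q_{t-1}-\frac t{6\lambda^2}\hat S_t$ and $p_t:=y_t+\frac2{t+1}(q_t-q_{t-1})$.

   Then set $x^{k+1}:=p_N$ and $u^{k+1}:=u^k-S_u(x^{k+1},u^k)/\beta$.
3. Return $x^{K'}$.

The server stores only primal vectors. Its **record** lists the outputs of the finished children of all open calls, and the iterates $x^k$ of the current leaf. The record determines all current multipliers (Lemma 9).

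**Answering the queries.** Within a run, the queries with $2^\nu\le t<2^{\nu+1}$ form a *session*. We renumber their points $y_0,\dots,y_{2^\nu-1}$. For $j=0,\dots,h$, set
$$\nu_j:=\min\big(\nu,(2^j-1)\lceil\nu/Q\rceil\big).$$
Let $[t]_j$ be the largest multiple of $2^{\nu-\nu_j}$ not exceeding $t$. Then $[t]_0=0$, $[t]_h=t$, and
$$y_t=y_0+\sum_{j=1}^h\big(y_{[t]_j}-y_{[t]_{j-1}}\big).$$
The increments are sent through the *Gaussian link* of Lemma 10. It adds independent noise $\mathcal N(0,\sigma^2I)$, with $\sigma^2:=r^2/(hd)$.

**Algorithm 4: a session.**

1. The server gives each client an independent uniform label $t_i\in\{0,\dots,2^\nu-1\}$. This requires no communication.
2. In an opening round, named $(0,0)$, it sends $a$, $R$, $y_0$, the record and the loop counters to the cohort.
3. For $t=0,\dots,2^\nu-1$, and each $j=1,\dots,h$ with $[t]_j=t$, there is a round $(j,t)$. In it, each member $i$ of the cohort with $[t_i]_j=t$ receives $y_t-y_{[t]_{j-1}}$ through the link.
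4. A client with label $t$ is *complete* if it belongs to the cohorts of all the rounds $(j,[t]_j)$, $0\le j\le h$. It then knows $y_t+\xi_i$, with $\xi_i\sim\mathcal N(0,\frac{r^2}dI)$.
5. In round $(h,t)$, the server selects $s$ complete clients with label $t$, uniformly at random. Each computes $G_i(y_t+\xi_i+u_i/\lambda)$ within $\eta/\lambda$ and sends it through an independent rand-$\lceil d/\lambda^2\rceil$ compressor. The answer is the mean of the replies.

Here rand-$k$ keeps $k$ random coordinates and scales them by $d/k$. The epoch is aborted if a query has fewer than $s$ complete clients. It is also aborted if its sessions would exceed the downlink budget (10) of Appendix B.

**Theorem 1 (linear convergence).** *For every $h\ge2$, there are constants $C_0$ and $C_1$, depending only on $h$, with the following property. If*
$$c\ge C_0\,\kappa^7\,(n/c)^h,\tag{3}$$
*then for every $k\ge0$,*
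$$\mathbb E\|\nabla f(x^{(k)})\|^2\le(3/4)^k\|\nabla f(x^{(0)})\|^2,$$
*and $x^{(k)}$ converges to $x^\star$ almost surely.*

The proof is in Appendix A. We first show that a stage halves the bound on the suboptimality whenever its queries are answered accurately. We then show that all the answers of an epoch are accurate with probability at least $1/2$.

**Remark (local training).** A reply is built from proximity operators, Gaussian integrals and strongly monotone Lipschitz equations that involve only $f_i$. It can be computed to the required accuracy with finitely many local gradient evaluations. This work is much heavier than in TAMUNA, and we do not bound it. A client can erase its state after each session.

### 4.1 Iteration and Communication Complexities

**Theorem 2 (additive cost of partial participation).** *Under the conditions of Theorem 1, LETHE is $\epsilon$-accurate after $\widetilde{\mathcal O}((m+\sqrt\kappa)\log\epsilon^{-1})$ rounds in expectation, with*
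$$
\mathrm{UpCom}=\widetilde{\mathcal O}\big((dm+\sqrt\kappa)\log\epsilon^{-1}\big),\qquad
\mathrm{DownCom}=\widetilde{\mathcal O}\big((dm+\sqrt\kappa+d\kappa^{1/4+\delta})\log\epsilon^{-1}\big).
$$
*Hence, simultaneously for all $\alpha\in[0,1]$,*
$$
\boxed{\ \mathrm{TotalCom}=\widetilde{\mathcal O}\Big(\Big(d\,\frac nc+\sqrt\kappa+\alpha\,d\,\kappa^{1/4+\delta}\Big)\log\epsilon^{-1}\Big).\ }\tag{4}
$$

The exponent $1/4+\delta$ equals $1/3$, $2/7$ and $4/15$ for $h=2,3,4$. Each term of (4) is at most a term of (1), up to logarithms.

For example, take $h=3$, $\alpha=1$, $d\ge\kappa^{1/4}$ and $m=\kappa^{2/7}$. TAMUNA needs $d\kappa^{9/14}$ reals, momentum methods need $d\kappa^{1/2}$, and LETHE needs $d\kappa^{2/7}$. This last value cannot be improved.

**Corollary 3 (optimality for sparse participation).** *Under (3), if $m\ge\alpha\kappa^{1/4+\delta}+\sqrt\kappa/d$, the TotalCom of LETHE is $\widetilde{\mathcal O}(dm\log\epsilon^{-1})$.*

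*Conversely, suppose that a real is a word of $b_0$ bits and that the server sets the length of each reply. For $\epsilon\le n^{-2}$, any protocol that is $\epsilon$-accurate on all instances has worst-case $\mathrm{UpCom}\ge\frac{dm}{4b_0}\log_2\epsilon^{-1}$.*

When the cohort is too small for (3), part of the gain remains.

**Corollary 4 (smaller cohorts).** *Let $\kappa':=\min\big(\kappa,(c/(C_0m^h))^{1/7}\big)$, and suppose that $\kappa'\ge2$. An accelerated proximal loop around LETHE has*
$$
\mathrm{TotalCom}=\widetilde{\mathcal O}\Big(\Big(dm\sqrt{\kappa/\kappa'}+\sqrt\kappa+\frac{\alpha\,d\sqrt\kappa}{(\kappa')^{1/4-\delta}}\Big)\log\epsilon^{-1}\Big).
$$

## 5 Conclusion

With large cohorts and client-specific downlink messages, redrawing the cohort in every round adds only the unavoidable term $dn/c$. The remaining cost is $\sqrt\kappa+\alpha d\kappa^{1/4+\delta}$.

The result concerns communication complexity only. Condition (3) is demanding, the logarithmic factors are large, and we claim no practical speedup. For small cohorts, the earlier bounds can be better. Our lower bound covers only the term $dn/c$. Weakening (3) and reducing the local work are natural next steps.

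# Appendix

## A Proof of Theorem 1

An answer is *accurate* if it is within $2\eta/\lambda$ of the queried value. In Sections A.2 and A.3, all answers are assumed accurate.

### A.1 The Operator $T$

**Lemma 5.** *The map $T$ is $\frac\mu2$-strongly monotone and $6\lambda$-Lipschitz.*

*Proof.* We write $\Delta$ for the difference of a quantity between two inputs. The function $\phi_i$ is convex and $L$-smooth, and $G_i(y)=\nabla\phi_i(y-G_i(y)/\lambda)$. Cocoercivity of $\nabla\phi_i$ and $1/L=\mu$ give
$$\langle\Delta G_i,\Delta y\rangle\ge(\lambda^{-1}+\mu)\|\Delta G_i\|^2.$$
By Jensen's inequality, $H_i$ satisfies the same inequality. So $G_i$ and $H_i$ are $\lambda$-Lipschitz. They are the gradients of convex functions, namely the Moreau envelope of $\phi_i$ and its Gaussian average. Averaging over $i$ gives
$$
\lambda\langle\Delta\bar g,\Delta x\rangle+\langle\Delta g,\Delta u\rangle\ge(1+\lambda\mu)\|\Delta g\|^2.\tag{5}
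$$
Since $\lambda^{-1}\ge\mu$,
$$
\langle\Delta T,\Delta z\rangle\ge\mu\|\Delta x\|^2+\mu\|\Delta g\|^2+\lambda^{-1}\|\Delta u-\Delta g\|^2\ge\tfrac\mu2\|\Delta z\|^2.
$$
Finally, $\|\Delta g\|\le2\lambda\|\Delta z\|$, so each block of (2) is $3\lambda$-Lipschitz. ∎

The root $2LT$ is therefore a subproblem. By induction on the depth, every map $S$ passed to Solve is $1$-strongly monotone and $12\lambda^3$-Lipschitz. A child has $\gamma'=\theta\tau\gamma$ and $\beta'=1+\theta(\tau\beta+1-\tau)$. Hence every leaf satisfies
$$0<\gamma\le2\lambda^2/M^Q\le\lambda/2,\qquad1\le\beta\le2.\tag{6}$$

**Lemma 6.** *For every $z=(x,u)$,*
$$f(a+x)-f^\star\le\tfrac12\lambda r^2+L\|T(z)\|^2.$$
*The zero $\tilde z$ of $T$ satisfies $\frac\mu2\|\tilde z\|^2\le f(a)-f^\star+\frac12\lambda r^2$.*

*Proof.* We use the transportation argument for approximate subgradients [17]. Fix $i$ and write $g_i=g_i(x,u)$. Set
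$$Y:=x+u_i/\lambda+\xi,\qquad G:=G_i(Y),\qquad p:=Y-G/\lambda.$$
Then $G=\nabla\phi_i(p)$, $\mathbb EG=g_i$, and $\hat p:=\mathbb Ep=x+(u_i-g_i)/\lambda$. Moreover,
$$
\mathbb E\langle G-g_i,p-\hat p\rangle=\mathbb E\big[\langle G-g_i,\xi\rangle-\|G-g_i\|^2/\lambda\big]\le\lambda r^2/4.
$$
By convexity, for every $y$,
$$
\phi_i(y)\ge\mathbb E[\phi_i(p)+\langle G,y-p\rangle]\ge\phi_i(\hat p)+\langle g_i,y-\hat p\rangle-\lambda r^2/4.
$$
Thus $\psi_i:=\phi_i-\langle g_i,\cdot\rangle$ satisfies $\psi_i(\hat p)-\inf\psi_i\le\lambda r^2/4$. Smoothness gives $\|\nabla\psi_i\|^2\le2L(\psi_i-\inf\psi_i)$, and therefore
$$
\psi_i(x)-\inf\psi_i\le2\big(\psi_i(\hat p)-\inf\psi_i\big)+L\|x-\hat p\|^2\le\tfrac12\lambda r^2+L\|(u_i-g_i)/\lambda\|^2.
$$

Let $\psi_0:=\langle v+\bar g,\cdot\rangle+\frac\mu2\|\cdot\|^2$. Then $\psi_0(x)-\inf\psi_0=\frac L2\|v+\bar g+\mu x\|^2$. The function
$$\mathcal G:=\psi_0-\inf\psi_0+\frac1n\sum_{i=1}^n(\psi_i-\inf\psi_i)$$
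is nonnegative and differs from $f(a+\cdot)$ by a constant. So
$$f(a+x)-f^\star\le\mathcal G(x)\le\tfrac12\lambda r^2+L\|T(z)\|^2.$$

Now take $z=\tilde z=(\tilde x,\tilde u)$. Then $\tilde x$ minimizes $\psi_0$. Also $\nabla\psi_i(0)=-\tilde u_i$, because $\nabla\phi_i(0)=0$. Hence
$$\tfrac\mu2\|\tilde z\|^2\le\mathcal G(0)=\mathcal G(\tilde x)+f(a)-f(a+\tilde x)\le\tfrac12\lambda r^2+f(a)-f^\star.\qquad∎$$

### A.2 The Leaves

We say that $x$ is **$e$-certified** for $S$ if $\|S(x,u')\|\le e$ for some $u'$. Nobody needs to know $u'$.

**Lemma 7.** *Consider a leaf with $D:=\|b-z_S\|\le R$.*

1. *Its output is $e_Q$-certified.*
2. *In each run, $\|y_{t+1}-y_t\|=\mathcal O((D+\eta)/t)$.*
3. *Every query satisfies $\|y_t\|,\|u^k\|\le\|b\|+7R$.*

*Proof.* By (6), $S_x(\cdot,u)$ is the gradient of a $1$-strongly convex and $3\lambda^2$-smooth function $F_u$. Let $X(u)$ be its minimizer. An accurate answer gives this gradient within $2\gamma\eta/\lambda\le\eta$.

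*One run.* This step is the usual analysis of an accelerated method with gradient errors; see [18]. Write $F=F_{u^k}$ and $X=X(u^k)$. Set $a_t:=t/(6\lambda^2)$ and $A_t:=t(t+1)/(12\lambda^2)$. Then $A_t=A_{t-1}+a_t$, $a_t/A_t=2/(t+1)$ and $3\lambda^2a_t^2\le A_t$. Smoothness and convexity give
$$
A_tF(p_t)\le A_{t-1}F(p_{t-1})+a_tF(X)+a_t\langle\nabla F(y_t),q_t-X\rangle+\tfrac12\|q_t-q_{t-1}\|^2.
$$
The update of $q_t$ gives
$$2a_t\langle\hat S_t,q_t-X\rangle=\|q_{t-1}-X\|^2-\|q_t-X\|^2-\|q_t-q_{t-1}\|^2.$$
So $\mathcal E_t:=2A_t(F(p_t)-F(X))+\|q_t-X\|^2$ satisfies $\mathcal E_t\le\mathcal E_{t-1}+2a_t\eta\sqrt{\mathcal E_t}$. This implies $\sqrt{\mathcal E_t}\le\sqrt{\mathcal E_{t-1}}+2a_t\eta$. Since $64\le A_N\le300$,
$$
\sqrt{\mathcal E_t}\le B_k:=\|x^k-X\|+600\eta,\qquad\sqrt{2(F(x^{k+1})-F(X))}\le B_k/8.\tag{7}
$$
All the $q_t$ lie within $B_k$ of $X$. So do their convex combinations $p_t$ and $y_t$. The update formulas then give $\|y_{t+1}-y_t\|\le8B_k/(t+1)$.

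*The exact update.* Let $\Phi(u):=(X(u),\,u-S_u(X(u),u)/\beta)$. It maps the dual part of $z_S$ to $z_S$. For two inputs, the equation $S_x=0$ gives $\langle\Delta\bar g,\Delta X\rangle\le-\|\Delta X\|^2/\gamma$. With (5) and (6),
$$\|\Delta u-\Delta g\|^2\le\|\Delta u\|^2+2\lambda\langle\Delta\bar g,\Delta X\rangle\le\|\Delta u\|^2-4\|\Delta X\|^2.$$
Therefore
$$\|\Delta\Phi\|^2=\|\Delta X\|^2+\Big(\frac\gamma{\beta\lambda}\Big)^2\|\Delta u-\Delta g\|^2\le\tfrac14\|\Delta u\|^2.$$

*The inexact update.* Each $H_i$ is the gradient of a convex $\lambda$-smooth function, so
$$2(F(x^{k+1})-F(X))\ge\|x^{k+1}-X\|^2+\frac\gamma\lambda\|g(x^{k+1},u^k)-g(X,u^k)\|^2.$$
The right side is at least $\|(x^{k+1},u^{k+1})-\Phi(u^k)\|^2$.

Let $\rho_k:=\|(x^k,u^k)-z_S\|$. Then $B_k\le\frac32\rho_k+600\eta$, and (7) gives
$$\rho_{k+1}\le\tfrac12\rho_k+\tfrac18B_k\le\tfrac34\rho_k+75\eta,\qquad\text{so}\qquad\rho_k\le(3/4)^kD+300\eta.$$
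Hence $B_k\le\frac32D+1050\eta\le2R$, which proves claim 2. Claim 3 follows from $\|(x^k,u^k)-b\|\le3R$ and $\|y_t-x^k\|\le2B_k$.

For $k=K'-1$, we have $\rho_k,\rho_{k+1}\le302\eta$ and $B_k\le1053\eta$. At the point $(x^{k+1},u^k)$, smoothness and (7) give $\|S_x\|\le\sqrt3\lambda B_k/8\le230\lambda\eta$. Also, $\|S_u\|=\beta\|u^{k+1}-u^k\|\le1208\eta$. The sum is at most $1500\lambda\eta=e_Q$. ∎

### A.3 The Tree

**Lemma 8.** *Consider a call at depth $j\le Q$ with guess error $D:=\|b-z_S\|\le R$. Its output is $e_j$-certified. If $j<Q$, the guesses of its children lie within $3R$ of $b$, and their errors $D'$ satisfy $D'\le R$ and*
$$\sum_{\rm children}(D')^2\le(P+1)\big(4D^2/M^2+512KM^2e_{j+1}^2\big).\tag{8}$$

*Proof.* We use downward induction on $j$. Lemma 7 covers $j=Q$. Let $j<Q$ and $e:=e_{j+1}$. Note that $(1+\theta)^{-K}R\le\eta\le e$ and $16Me\le R/2$.

*Discarding the multipliers.* Suppose that $\|S'(x,u')\|\le e$. Strong monotonicity gives $\|(x,u')-z_{S'}\|\le e$. Applied in $u$ alone, it gives $\|U_{S'}(x)-u'\|\le e$. Therefore
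$$\|(x,U_{S'}(x))-z_{S'}\|\le2e.\tag{9}$$

*An exact trajectory.* Let $z^\tau$ be the zero of the $1$-strongly monotone map $S_\tau$. For $\tau<1$, monotonicity of $S$ gives $\langle b-z^\tau,z^\tau-z_S\rangle\ge0$. So $\|z^\tau-b\|\le D$, and this also holds for $\tau=1$.

In phase $\tau$, set $\zeta_{-1}=\zeta_0:=z^{\tau/2}$, or $b$ in the first phase. We claim that $\|S_\tau(\zeta_0)\|\le D$. In the first phase, this holds because $S$ is $2^P$-Lipschitz. In later phases, it follows from $S_\tau(z)=2S_{\tau/2}(z)-(z-b)$.

Let $J:=(\mathrm{Id}+\theta S_\tau)^{-1}$, which is a $(1+\theta)^{-1}$-contraction, and let $\zeta_{k+1}:=J\zeta_k$. Then $\|\zeta_k-z^\tau\|\le(1+\theta)^{-k}D$.

The steps are $d_k:=\zeta_k-\zeta_{k+1}=\theta S_\tau(\zeta_{k+1})$. Monotonicity gives $\|d_0\|\le\theta D$ and $\langle d_{k-1}-d_k,d_k\rangle\ge0$ for $k\ge1$. The latter reads
$$\|d_k\|^2+\|d_k-d_{k-1}\|^2\le\|d_{k-1}\|^2.$$
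So every second difference $\zeta_{k+1}-2\zeta_k+\zeta_{k-1}$ has norm at most $\theta D$, and
$$\sum_{k\ge0}\|\zeta_{k+1}-2\zeta_k+\zeta_{k-1}\|^2\le2\theta^2D^2.$$

*The computed trajectory.* We show by induction that $\|z_k-\zeta_k\|\le4Me$ throughout all phases. This holds at the very first point. Suppose that it holds up to step $k$. The zero of child $k$ is $Jz_k$, so its guess error satisfies
$$D'\le\|\zeta_{k+1}-2\zeta_k+\zeta_{k-1}\|+16Me\le R.$$
The child therefore returns an $e$-certified point. By (9),
$$\|z_{k+1}-\zeta_{k+1}\|\le\frac{\|z_k-\zeta_k\|}{1+\theta}+2e\le4Me.$$
Unrolling this recursion gives, at the end of the phase,
$$\|z_K-z^\tau\|\le(1+\theta)^{-K}(4Me+D)+2(M+1)e\le4Me.$$
This starts the induction in the next phase.

Squaring and summing the bounds on $D'$ proves (8). Each guess is within $\theta D+12Me\le R$ of $\zeta_{k+1}$, which is within $2D$ of $b$.

*The certificate.* The last child has $\tau=1$. So its output is the primal part of a point $z'$ with
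$$\|z'-z_{K-1}+\theta S(z')\|\le e.$$
We have $\|z'-Jz_{K-1}\|\le e$. Also, $\|Jz_{K-1}-z_{K-1}\|\le8Me+\|d_{K-1}\|$, and $\|d_{K-1}\|\le(1+\theta)^{1-K}\theta D\le e$. Hence
$$\|S(z')\|\le M(8M+3)e\le9M^2e=e_j.\qquad∎$$

Suppose that a stage starts with $f(a)-f^\star\le\mu R^2/4$. Since $\lambda r^2=\mu R^2/8$, Lemma 6 gives $\|\tilde z\|\le R$. Lemma 8 then applies to the root. Its output $x$ satisfies $\|T(x,u')\|\le\mu R/8$ for some $u'$. By Lemma 6 again,
$$f(a+x)-f^\star\le\mu R^2/16+\mu R^2/64\le\mu R^2/8.$$
This is the hypothesis of the next stage.

In the first stage, the hypothesis follows from $f(a)-f^\star\le\|v\|^2/(2\mu)$. Since $\|\nabla f\|^2\le2L(f-f^\star)$, **an epoch with accurate answers divides $\|\nabla f\|^2$ by at least $2$**.

Lemmas 7 and 8 also show that every query satisfies $\|y_t\|,\|u\|\le(3Q+7)R$. This bound needs only the earlier answers to be accurate, because such a partial execution can be continued with exact answers.

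### A.4 From Queries to Rounds

Each internal call has $W:=(P+1)K=\mathcal O(\lambda^{1/Q}\log^2(2\kappa))$ children.

**Lemma 9.** *The record contains at most $QW+K'$ vectors. Together with $f_i$, $a$, $R$ and the loop counters, it determines the current multiplier $u_i^k$.*

*Proof.* There are $Q$ open internal calls and one open leaf, which gives the count.

At the root, $w=b=0$. Suppose that client $i$ knows its dual components of $w$ and $b$ for some open call. The data $w',b'$ of a child are known linear combinations of $w$, $b$ and the earlier points $z_k$. Once that child has finished, the $i$-th dual component of $z_{k+1}$ is the solution of
$$\frac{\gamma'}\lambda\big(u_i-H_i(x_{k+1}+u_i/\lambda)\big)+\beta'u_i=w_i'.$$
This equation involves only the recorded output $x_{k+1}$, and nothing computed inside the child. The client can thus process the finished children in order and pass to the open one. At the leaf, it replays the updates of $u_i^k$ from the recorded $x^k$. ∎

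The link is a Gaussian sketch with common randomness, as in [19]. We choose its coefficients so that the law of the noise does not depend on the input.

**Lemma 10 (Gaussian link).** *Let $y\in\mathbb R^d$. The server can send $\ell:=\lceil16\|y\|^2/\sigma^2+128\ln n\rceil$ reals so that the decoded vector equals $y+\xi$ with probability at least $1-3n^{-4}$, where $\xi\sim\mathcal N(0,\sigma^2I)$.*

*Proof.* The two parties share a fresh $d\times\ell$ standard Gaussian matrix $\Gamma$. Write $y=\|y\|o$ with $o$ a unit vector. Let $\varphi:=\Gamma^\top o$, and draw an independent $Z\sim\mathcal N(0,1)$.

If $\big|\|y\|+\sigma Z\big|\le\sigma\|\varphi\|$, the server chooses $\pi\in\mathbb R^\ell$, as a function of $(\varphi,Z)$, such that
$$\|\pi\|=\sigma,\qquad\langle\varphi,\pi\rangle=\|y\|+\sigma Z.$$
This is possible because $\ell\ge2$. Otherwise, it takes a fixed $\pi$ of norm $\sigma$. It sends $\pi$, and the client decodes $\Gamma\pi$.

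The matrix $(I-oo^\top)\Gamma$ is independent of $(\varphi,Z)$. Hence
$$\xi:=\sigma Zo+(I-oo^\top)\Gamma\pi$$
has law $\mathcal N(0,\sigma^2I)$. In the first case, $\Gamma\pi=y+\xi$. The second case requires $|Z|>\sqrt\ell/4$ or $\|\varphi\|<\sqrt\ell/2$. By the Gaussian and chi-square tail bounds, its probability is at most $3e^{-\ell/32}\le3n^{-4}$. ∎

**Lemma 11.** *For suitable $C_0$ and $C_1$, condition (3) implies the following. Given the past, an epoch is not aborted and has only accurate answers, with probability at least $1/2$.*

*Proof.* An epoch has at most
$$N_{\rm q}:=\lceil\log_2(2\kappa)\rceil\,W^QK'N=\mathcal O\big(\lambda^2\log^{2Q+2}(2\kappa)\big)$$
queries. The implied constants below depend only on $h$. We choose $C_1$ first and $C_0$ afterwards.

*The links.* There are at most $nhN_{\rm q}\le n^2$ uses of the link, for $C_0$ large. By Lemma 10, at a cost of $3n^{-2}\le1/8$ in probability, we may assume that the links add exactly independent Gaussian noise.

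*Complete clients.* Fix a label. The events that the different clients have this label and are complete are pairwise nonpositively correlated. Their count has mean
$$\frac n{2^\nu m^{h+1}}\ge\frac c{Nm^h}\ge2s.$$
By Chebyshev's inequality, the count is below $s$ with probability at most $2/s$. Over the epoch, this contributes $2N_{\rm q}/s\le1/8$, for $C_1$ large.

*Accuracy.* Fix a session and condition on everything before it. For the analysis, draw all its labels and cohorts in advance. Condition also on the event that every label has at least $s$ complete clients. This event is invariant under permutations of the clients. So the selected clients, listed query by query in random order, form a uniformly random sequence of distinct clients.

The point $y_t$ depends only on the clients selected for earlier queries, and on their noises and compressors. Condition on these, and suppose that all earlier answers were accurate. The next $s$ clients are then a uniform sample, without replacement, from at least $n-sN\ge n/2$ unused clients. Their noises and compressors are independent of the conditioning.

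We have $G_i(0)=0$, and $G_i$ is $\lambda$-Lipschitz. So the mean square of the uncompressed replies, over all $n$ clients and the noise, is at most $V^2$, where
$$V:=\lambda(\|y_t\|+r)+\|u\|+\eta/\lambda=\mathcal O(\lambda R).$$
The error of the answer has three parts.

1. The local computations contribute a bias of at most $\eta/\lambda$.
2. Removing the used clients changes the mean of the $g_i$ by at most $\frac2n\big\|\sum_{i\ \rm used}(g_i-\bar g)\big\|\le2V\sqrt{sN/n}$.
3. The fluctuation has second moment at most $2\lambda^2V^2/s$. Indeed, compression multiplies second moments by at most $\lambda^2$, and sampling without replacement gives nonpositive cross terms.

Now $\eta/\lambda=\Theta(R\lambda^{-4-1/Q})$, and $Q\ge3$. Since $n\ge C_0\lambda^{28}$, the second part is $\mathcal O(\sqrt{C_1/C_0}\,R\lambda^{-5})$. This is at most $\eta/(2\lambda)$, for $C_0$ large. By Chebyshev's inequality, the third part exceeds $\eta/(2\lambda)$ with probability
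$$\mathcal O(\lambda^{12+2/Q}/s)=\mathcal O(\lambda^{-7/3}/C_1).$$
Summed over the $N_{\rm q}$ queries, this is at most $1/8$, for $C_1$ large.

Finally, the budget (10) is derived below from Lemmas 7–10 alone, as a bound for executions with accurate answers. So it causes no abort before the first inaccurate answer. The total failure probability is at most $3/8$. ∎

By the last step of Algorithm 1, $\|\nabla f(x^{(k)})\|^2$ never increases. By Lemma 11 and Section A.3, it is halved with conditional probability at least $1/2$. This gives the factor $3/4$. A nonnegative nonincreasing sequence whose mean tends to zero converges to zero almost surely. Strong convexity then gives $x^{(k)}\to x^\star$, which proves Theorem 1. ∎

## B Proof of Theorem 2

We bound the cost of one epoch.

**Sweeps.** After $t$ rounds, some client is still unseen with probability at most $ne^{-t/m}$. A sweep thus takes $\mathcal O(m\log n)$ rounds in expectation. All the sweeps of an epoch cost $\widetilde{\mathcal O}(dm)$ in each direction.

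**Rounds and uplink.** The sessions use at most $(h+1)N_{\rm q}=\widetilde{\mathcal O}(\lambda^2)$ rounds. Each reply has $\lceil d/\lambda^2\rceil$ reals, with coordinates chosen by shared randomness. The uplink cost of the sessions is $\widetilde{\mathcal O}(d+\lambda^2)$.

**Opening rounds.** A stage has $W^Q=\widetilde{\mathcal O}(\lambda)$ leaves, hence $\widetilde{\mathcal O}(\lambda)$ sessions. By Lemma 9, each opening round costs $\widetilde{\mathcal O}(d\lambda^{1/Q})$. The total is $\widetilde{\mathcal O}(d\lambda^{1+1/Q})$.

**Increments.** Assume that the answers are accurate. Consider a session of $2^\nu$ queries, in a leaf with guess error $D$. By Lemma 7, consecutive points are within $\mathcal O((D+\eta)2^{-\nu})$ of each other.

At level $j$ there are $2^{\nu_j}$ rounds, and each increment has norm $\mathcal O((D+\eta)2^{-\nu_{j-1}})$. The definition of $\nu_j$ gives
$$2^{\nu_j-2\nu_{j-1}}\le2^{\lceil\nu/Q\rceil}=\mathcal O(\lambda^{1/Q}).$$
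By Lemma 10, the increments of the session cost
$$\mathcal O\big(\lambda^{1/Q}(D^2+\eta^2)/\sigma^2+2^\nu\log n\big).$$
This also covers a constant number of counters and flags per message.

Let $\Sigma_j$ be the sum of the squared guess errors at depth $j$ in a stage. We have $\Sigma_0\le R^2$, and (8) gives
$$
\Sigma_{j+1}\le\frac{4(P+1)}{M^2}\Sigma_j+512\,W^{j+1}M^2e_{j+1}^2=\frac{4(P+1)}{M^2}\Sigma_j+\widetilde{\mathcal O}\big(R^2M^{-3(j+1)}\big).
$$
Hence $\Sigma_Q=\widetilde{\mathcal O}(R^2M^{-2Q})=\widetilde{\mathcal O}(R^2/\lambda^2)$. The quantity $W^Q\eta^2$ obeys the same bound. Since $\sigma^2=R^2/(8hd\lambda^3)$, the downlink cost of all the sessions of an epoch is at most
$$\widetilde{\mathcal O}\big(d\lambda^{1+1/Q}+\lambda^2\big).\tag{10}$$
This deterministic bound depends only on $d$, $n$, $\kappa$ and $h$. We take it, with its implied factors, as the budget. The abort rule then enforces it in every execution.

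**Number of epochs.** By Theorem 1,
$$\mathbb Ef(x^{(k)})-f^\star\le\kappa\,(3/4)^k\big(f(x^{(0)})-f^\star\big).$$
So $\mathcal O(\log(\kappa/\epsilon))$ epochs suffice. Substituting $\lambda^2=\sqrt\kappa$ and $\lambda^{1+1/Q}=\kappa^{1/4+\delta}$ completes the proof. ∎

## C Proofs of the Corollaries

**Corollary 3.** The upper bound follows from (4). The lower bound is a standard information argument, in the spirit of [20, 21].

Let $f_i(x)=\frac\mu2\|x-a_i\|^2$, with independent $a_i\sim\mathcal N(0,I)$, and start at $0$. An $\epsilon$-accurate output $\hat x$ satisfies $\mathbb E\|\hat x-\bar a\|^2\le\epsilon d/n$. Thus $\hat a_i:=n\hat x-\sum_{j\ne i}a_j$ estimates $a_i$ with mean squared error at most $\epsilon nd$. By the Gaussian rate–distortion bound, the mutual information between $a_i$ and $\hat a_i$ is at least
$$\frac d2\log_2\frac1{\epsilon n}\ge\frac d4\log_2\epsilon^{-1}.$$

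Fix the other $a_j$ and all the randomness of the protocol, which are independent of $a_i$. Then $\hat a_i$ is a function of the concatenated replies of client $i$. These form a prefix-free code, because the server decides their lengths and when to stop. So client $i$ sends at least $\frac d{4b_0}\log_2\epsilon^{-1}$ words in expectation.

In each round, the total number of words sent is at most $c$ times the longest reply. Summing over the $n$ clients and dividing by $c$ gives the claim. ∎

**Corollary 4.** We use the accelerated approximate proximal point method of [22]. Let $f$ be $\mu$-strongly convex and let $\rho\ge2\mu$. Suppose that a routine, started at any $y$, divides the expected suboptimality of $f+\frac\rho2\|\cdot-y\|^2$ by $4(1+2\rho/\mu)^{3/2}$. Then that method is $\epsilon$-accurate after $\mathcal O(\sqrt{\rho/\mu}\log\epsilon^{-1})$ calls to the routine.

Take $\rho:=2L/\kappa'$. The functions $f_i+\frac\rho2\|\cdot-y\|^2$ have condition number at most $1+\kappa'/2\le\kappa'$, so (3) holds for them. The vector $y$ is added to the sweeps and to the opening rounds. By Theorem 2, each call costs
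$$\widetilde{\mathcal O}\big(dm+\sqrt{\kappa'}+\alpha d(\kappa')^{1/4+\delta}\big).$$
There are $\mathcal O(\sqrt{\kappa/\kappa'}\log\epsilon^{-1})$ calls, which gives the claim. ∎
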